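\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\GF}[1]{\mathbb{F}_{#1}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Gc}{\overline{\Gamma}}
\newcommand{\etal}{{\it et al.}}

\title{\LARGE\bf On a Logarithmic Gap for Single-Server PIR with Large Side Information and Cooperative Locally Recoverable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-server Private Information Retrieval with Side Information (PIR-SI), a user who holds $M$ of the $K$ messages of a database wants $D$ others, and must hide the set that it wants. Kadhe, Heidarzadeh, Sprintson and Koyluoglu showed that scalar-linear PIR-SI schemes are equivalent to linear cooperative Locally Recoverable Codes (LRCs). They deduced that, for $D\le M$, such schemes have rate at most $\theta=(M+D)/K$.

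We extend the equivalence to arbitrary zero-error schemes and arbitrary codes, and we improve the rate bound by an unbounded factor. Let $D\le M$ and $\nu=\min\{D,\ln(K/D)/\ln(e/\theta)\}$. (i) For $\theta$ bounded away from $1$, every scheme, linear or not, has rate $O(\theta/\log\nu)$ as $\nu\to\infty$, whereas rate $\Omega(\theta)$ is achievable when $\nu$ is bounded. (ii) If $\theta$ is also bounded away from $0$, this converse is tight up to a factor $O(\log\log\nu)$. If moreover $D$ is at most polylogarithmic in $K$, the capacity is $\Theta(1/\log D)$. (iii) If $\theta\to0$ and $\nu=D\to\infty$, the capacity lies between $(1-o(1))\theta/\log_2D$ and $(1+o(1))\theta/\ln D$. The corresponding bounds hold for the redundancy of cooperative LRCs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Private Information Retrieval (PIR) lets a user read from a remote database without disclosing what is being read~\cite{Chor}. For long messages, the usual measure of efficiency is the download rate, whose supremum is called the capacity~\cite{SunJafar}. With a single server and no further resources, the user has to download everything.

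Kadhe \etal~\cite{KGHES} observed that side information changes this. A user who knows $M$ of the $K$ messages, with indices unknown to the server, can retrieve one more at rate $\lceil K/(M+1)\rceil^{-1}$, and this is optimal. Heidarzadeh \etal~\cite{HGKES} and Li and Gastpar~\cite{LG18} considered a user who wants $D$ messages. For $D>M$ the capacity is $D/(K-M)$. For $2\le D\le M$, both works partition the database and apply an MDS code to each part. The resulting rate is about $(D+M/D)/K$, which is of order $1/D$ when $M=\Theta(K)$ and $D\le\sqrt K$. Optimality is left open in~\cite{HGKES}. It is asserted in~\cite{LG18}, and for non-linear schemes in~\cite{LG20}, but that assertion does not hold in general (see Example~\ref{ex:LG}).

Our starting point is the work of Kadhe, Heidarzadeh, Sprintson and Koyluoglu~\cite{KHSK}, which relates the problem to locally recoverable codes (LRCs)~\cite{Gopalan}. A code has $(M,D)$-cooperative locality if any $D$ symbols can be computed from at most $M$ others~\cite{RMV}. By~\cite[Theorems 3 and 4]{KHSK}, scalar-linear PIR-SI schemes correspond to parity check matrices of such codes. For $D\le M$, the rate bound of Rawat \etal~\cite{RMV} then shows that these schemes download at least $DK/(M+D)$ symbols~\cite[Corollary 3]{KHSK}. Non-linear schemes are treated in~\cite[Theorems 7 and 8]{KHSK} for $D=1$, and there the passage from a code to a scheme requires a code of maximum size.

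When the side information is small, this bound has the right order. Codes on graphs of large girth come within a constant factor of it~\cite{RMV}; see~\cite{BKK} for exact results in the related model of sequential recovery. These codes, however, have length $(M/D)^{\Omega(D)}$. They do not help a user who holds, say, one percent of a large database. We show that for large side information the bound is off by a logarithmic factor.

{\bf Our Contributions:} Throughout, $1\le D\le M\le K-D$, and
\begin{equation}
\label{eq:params}
\theta=\frac{M+D}{K},\qquad \lambda=\frac{\ln(K/D)}{\ln(e/\theta)},\qquad \nu=\min\{D,\lambda\}.
\end{equation}
In this notation the bound of~\cite{KHSK,RMV} is a download of at least $D/\theta$, that is, a rate of at most $\theta$. If $\theta$ and $D$ are fixed and $K$ is large, then $\nu=D$.
\begin{itemize}
\item Equivalence between arbitrary schemes and arbitrary codes:
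\begin{enumerate}
\item A scheme with download $T$ yields a cooperative LRC of redundancy at most $T$ (Theorem~\ref{thm:PIR-LRC}).
\item A $q$-ary cooperative LRC of redundancy $\rho$ yields a scheme with download at most $\rho+\log_qe$ (Theorem~\ref{thm:LRC-PIR}).
\end{enumerate}
\item A logarithmic converse, which is our main result (Theorem~\ref{thm:converse}). As $\nu\to\infty$, every cooperative LRC has redundancy, and every scheme has download, at least
\[
\bigl(1-\theta+\theta\ln\theta-o(1)\bigr)\,\frac{D}{\theta}\,\ln\nu .
\]
\item Scalar-linear schemes with download
\begin{enumerate}
\item $O((D/\theta)\log(2D))$, over fields of size at least $K$ (Theorem~\ref{thm:nested});
\item $O((D/\theta)(1+\lambda))$, over any field (Theorem~\ref{thm:sparse});
\item $O(D\log\lambda\log\log\lambda)$, for $\theta$ bounded away from $0$, $\lambda\ge3$, and fields of size at least $K$ (Theorem~\ref{thm:cached}).
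\end{enumerate}
\end{itemize}
For $\theta$ bounded away from $1$, it follows that the capacity has order $\theta$ exactly when $\nu$ is bounded (Corollary~\ref{cor:when}). For $\theta$ bounded away from both $0$ and $1$, we obtain the capacity up to a factor $O(\log\log\nu)$, and up to a constant factor if $D$ is polylogarithmic in $K$ (Corollary~\ref{cor:linear}). For instance, at $M=K/2$ and $D=\sqrt K$ the capacity is $(\log\log K)^{-1+o(1)}$. There the bound of~\cite{KHSK} is about $1/2$, and the schemes of~\cite{HGKES,LG18} have rate $O(K^{-1/2})$. For $\theta\to0$ and $\nu=D\to\infty$, our upper and lower bounds differ by a factor $1/\ln2+o(1)$ (Corollary~\ref{cor:constant}).

\section{Preliminaries}
\label{sec:prelim}

{\bf Notation:} We write $[K]=\{1,\dots,K\}$, $\overline Y=[K]\setminus Y$, and $x^+=\max\{x,0\}$. The restriction of a vector $c$ to the coordinates in $Y$ is $c_Y$, and $z_{\le m}$ abbreviates $(z_1,\dots,z_m)$. Entropy $H$, mutual information $I$ and relative entropy $\KL$ are in nats. The relative entropy between Bernoulli laws of means $x$ and $y$ is $\kl(x\|y)$.

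We use McDiarmid's inequality~\cite{McDiarmid}: if $f$ is a function of $N$ independent variables, and changing one variable changes $f$ by at most $\Delta$, then for $x>0$
\begin{equation}
\label{eq:mcd}
\Prob(f\ge\E f+x)\le\exp\bigl(-2x^2/(N\Delta^2)\bigr).
\end{equation}

\subsection{Single-Server PIR with Side Information}

We follow the model of~\cite{KHSK}. The server stores a uniformly random vector $X\in\GF{q}^K$. The demand index set $W$ and the side information index set $S$ form a uniformly random pair of disjoint subsets of $[K]$, of sizes $D$ and $M$. The user knows $W$, $S$ and $X_S$. It sends a randomized query $Q$ from a finite set, with $(W,S,Q)$ independent of $X$. The server returns a function $A=A_Q(X)$ of the query and the messages.

\begin{definition}
A query and an answer form a \emph{PIR-SI scheme} if they satisfy
\begin{enumerate}
\item \textbf{Privacy:} $I(W;Q)=0$;
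\item \textbf{Recoverability:} $H(X_W\mid A,Q,X_S,W,S)=0$.
\end{enumerate}
\end{definition}

The \emph{download} of the scheme is $T=H(A)/\ln q$, and its \emph{rate} is $D/T$. The \emph{capacity} $C_W$ is the supremum of the rate over all $q$ and all schemes. Long messages correspond to large $q$. A scheme is \emph{scalar-linear} if every $A_Q$ is $\GF{q}$-linear.

\subsection{Cooperative Locally Recoverable Codes}

\begin{definition}[\cite{RMV}]
A nonempty set $\code\subseteq\GF{q}^K$ is an \emph{$(M,D)$-cooperative LRC} if, for every $W\subseteq[K]$ of size $D$, there is a set $R(W)\subseteq\overline W$ of size at most $M$ such that $c_{R(W)}$ determines $c_W$ for $c\in\code$. Its \emph{redundancy} is $\rho=K-\log_q|\code|$.
\end{definition}

\begin{proposition}[{\cite[Corollary 1]{RMV}}]
\label{prop:RMV}
For $D\le M$, every $(M,D)$-cooperative LRC has $\rho\ge D/\theta$.
\end{proposition}

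\section{Equivalence Results for Arbitrary Schemes}
\label{sec:equivalence}

In this section we remove the linearity, single-message and optimality assumptions from the equivalence of~\cite{KHSK}. We combine the random permutation used there with the covering by random translates that relates index codes to storage codes~\cite{AHLSW,Mazumdar}.

\begin{theorem}
\label{thm:PIR-LRC}
A PIR-SI scheme over $\GF{q}$ with download $T$ yields an $(M,D)$-cooperative LRC in $\GF{q}^K$ of redundancy at most $T$.
\end{theorem}
\begin{IEEEproof}
Since $H(A\mid Q)\le T\ln q$, some query $Q_0$ of positive probability has $H(A_{Q_0}(X))\le T\ln q$. The most likely value of $A_{Q_0}(X)$ then has probability at least $q^{-T}$, so its preimage $\code$ has size at least $q^{K-T}$. By privacy, every $D$-set $W_0$ occurs together with $Q_0$ with positive probability. Hence so does some pair $(W_0,S_0)$. By recoverability, $x_{W_0}$ is a function of $A_{Q_0}(x)$ and $x_{S_0}$ for all $x\in\GF{q}^K$. As $A_{Q_0}$ is constant on $\code$, we may take $R(W_0)=S_0$.
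\end{IEEEproof}

\begin{theorem}
\label{thm:LRC-PIR}
An $(M,D)$-cooperative LRC $\code\subseteq\GF{q}^K$ of redundancy $\rho$ yields a PIR-SI scheme with download at most $\rho+\log_qe$.
\end{theorem}
\begin{IEEEproof}
Enlarge every repair set to size exactly $M$. The user draws a uniform $D$-set $W'$, and then a uniform permutation $\pi$ of $[K]$ subject to $\pi(W')=W$ and $\pi(R(W'))=S$. It sends $\pi$ and an independent uniform ordering $v_1,v_2,\dots$ of $\GF{q}^K$. The server sets $Y_i=X_{\pi(i)}$ and returns the least $j$ with $Y-v_j\in\code$. The user knows this codeword on $R(W')$. It computes the codeword on $W'$ and obtains $X_W$.

Given $W$, each permutation $\pi$ arises from exactly one pair $(W',S)$. Thus $\pi$ is uniform given $W$, and the scheme is private. Exactly $|\code|$ vectors $v$ satisfy $Y-v\in\code$, so the answer has mean $(q^K+1)/(|\code|+1)\le q^\rho$. A positive integer random variable of mean $\mu$ has entropy at most $1+\ln\mu$, which gives the bound.
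\end{IEEEproof}

If $\code$ is linear, the server can return the syndrome of $Y$ instead. This is the scalar-linear scheme of~\cite{KHSK}, and its download is exactly $\rho$.

\begin{corollary}
\label{cor:capacity}
$C_W=D/\rho^*$, where $\rho^*$ is the infimum, over all $q$, of the redundancies of $(M,D)$-cooperative LRCs in $\GF{q}^K$.
\end{corollary}
\begin{IEEEproof}
Stacking $m$ codewords of $\code$ gives a cooperative LRC over $\GF{q^m}$ with the same redundancy. The term $\log_{q^m}e$ vanishes as $m\to\infty$, so Theorems~\ref{thm:PIR-LRC} and~\ref{thm:LRC-PIR} give the claim.
\end{IEEEproof}

\section{Converse Results for Arbitrary Schemes}
\label{sec:converse}

For $0\le x\le1$ define
\begin{equation}
\label{eq:kappa}
\kappa(x)=\int_0^\infty(e^{-u}-x)^+\,du=1-x+x\ln x .
\end{equation}
This function is continuous and decreases strictly from $\kappa(0)=1$ to $\kappa(1)=0$.

\begin{theorem}
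\label{thm:converse}
For every $\epsilon>0$ there is $\nu_0$, depending only on $\epsilon$, with the following property. If $\nu\ge\nu_0$, then for every $q$, every $(M,D)$-cooperative LRC in $\GF{q}^K$ has redundancy
\[
\rho\ \ge\ (\kappa(\theta)-\epsilon)\,\frac{D}{\theta}\,\ln\nu .
\]
The same bound holds for the download of every PIR-SI scheme.
\end{theorem}

The proof uses a single random erasure pattern that mixes about $\ln\nu$ scales. We decompose the coordinates into clusters and erase about $D/(i\ln\nu)$ symbols from the $i$-th of a sequence of random clusters. All scales have to share one repair set, and we show that an average scale then costs about $\kappa(\theta)D/\theta$ in redundancy. We need three lemmas.

\subsection{The Rank Function of a Code}

Fix a cooperative LRC $\code$ of redundancy $\rho$, and let $c$ be uniform on $\code$. For $Y,U\subseteq[K]$ put
\[
h(Y)=|Y|+\frac{H(c_{\overline Y})-H(c)}{\ln q},\qquad h(Y\mid U)=h(Y\cup U)-h(U).
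\]
For a linear code, $h(Y)$ is the rank of the columns of a parity check matrix indexed by $Y$. Call $\Gamma\subseteq[K]$ \emph{small} if $|\Gamma|\le\theta K$.

\begin{lemma}
\label{lem:rank}
We have $h(\emptyset)=0$, $h([K])=\rho$, and $0\le h(Y\mid U)\le|Y|$. The quantity $h(Y\mid U)$ is nondecreasing and subadditive in $Y$, and nonincreasing in $U$. Every $W$ with $|W|\le D$ lies in a small set $\Gamma=\Gamma(W)$ such that $h(W\mid\Gc)=|W|$.
\end{lemma}
\begin{IEEEproof}
Adding an element to $Y$ lowers $H(c_{\overline Y})$ by an amount in $[0,\ln q]$, so it raises $h(Y)$ by an amount in $[0,1]$. Entropy is submodular, and hence so is $h$. This gives all claims but the last. For the last, extend $W$ to a $D$-set $W'$ and take $\Gamma=W'\cup R(W')$. Then $h(W\mid\Gc)=|W|-H(c_W\mid c_{\Gamma\setminus W})/\ln q=|W|$.
\end{IEEEproof}

No other property of the code will be used.

\subsection{Decomposition into Clusters}

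A \emph{cluster} is a probability vector $z$ on $[K]$. As an argument of $h$, a list of clusters stands for the union of their supports. A \emph{decomposition} is a finitely supported probability distribution $P$ on clusters whose mean is the uniform vector $\mathbf u$.

Fix $\delta\in(0,1/2]$, assume $\theta\le(1-\delta)^2$, and put $\theta'=\theta/(1-\delta)\le1-\delta$. A cluster $z$ is \emph{light} for a small set $\Gamma$ if $z(\Gamma)\le1-\delta$. For $z\sim P$ we have $\E\,z(\Gamma)\le\theta$, so $z$ is light with probability at least $1-\theta'$. Thus the law $P_\Gamma$ of $z$ conditioned on being light satisfies
\begin{equation}
\label{eq:density}
P_\Gamma\le P/(1-\theta').
\end{equation}

The next lemma finds one decomposition such that, for every small $\Gamma$, the light clusters add little rank to $\Gc$. As in proofs of regularity lemmas, we refine until a bounded potential can no longer drop.

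\begin{lemma}
\label{lem:clusters}
Let $c_\delta=4e^{4/\delta}/\delta$. For every $\gamma>0$ there is a decomposition $P$ such that:
\begin{enumerate}
\item[(a)] for every small $\Gamma$ and every $m$, independent clusters $z_1,\dots,z_m\sim P_\Gamma$ satisfy $\E\,h(z_{\le m}\mid\Gc)\le\gamma(1+\theta m)$;
\item[(b)] a cluster $z\sim P$ has support of size less than $D$ with probability at most $c_\delta\theta\rho/(\gamma\lambda)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $m_0=\lceil1/\theta\rceil\le2/\theta$. For a decomposition $P$ define
\[
\Psi(P)=\sum_{m=1}^{m_0}\frac1m\,\E\,h(z_{\le m}),\qquad \Xi(P)=\E\,\KL(z_1\|\mathbf u),
\]
where the $z_j\sim P$ are independent. Then $0\le\Psi(P)\le\rho(1+\ln m_0)\le2\rho\ln(e/\theta)$.

Write $g_\Gamma(m)$ for the expectation in (a). By Lemma~\ref{lem:rank}, its increments are nonnegative and nonincreasing, and $g_\Gamma(0)=0$. Hence $g_\Gamma(m)/m$ is nonincreasing, and (a) holds as soon as $g_\Gamma(m_0)\le\gamma$ for all small $\Gamma$.

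Start with $P$ concentrated on $\mathbf u$, so that $\Xi=0$. While some small $\Gamma$ has $g_\Gamma(m_0)>\gamma$, refine $P$ as follows. A cluster that is not light for $\Gamma$ is kept. A light cluster $z$ is replaced by
\[
z^0=z(\,\cdot\mid\Gc)\ \text{ with probability }\delta,\qquad
z^1=\frac{z-\delta z^0}{1-\delta}\ \text{ with probability }1-\delta .
\]
Since $z(\Gc)\ge\delta$, both are probability vectors. Their supports lie in that of $z$, and their mean is $z$. We therefore obtain a decomposition $P'$.

\emph{Increase of $\Xi$.} Let $p=z(\Gamma)\le1-\delta$. Replacing $z$ raises the expected relative entropy from $\mathbf u$ by $\delta\,\KL(z^0\|z)+(1-\delta)\KL(z^1\|z)$. The first term equals $-\delta\ln(1-p)\le\delta p/(1-p)\le p$. We have $z^1\le z$ on $\Gc$ and $z^1=z/(1-\delta)$ on $\Gamma$, so the second term is at most $-p\ln(1-\delta)\le p$. Averaging over $z$ gives
\begin{equation}
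\label{eq:cost}
\Xi(P')\le\Xi(P)+2\theta .
\end{equation}

\emph{Decrease of $\Psi$.} Draw $m\le m_0$ independent clusters from $P$ and refine them independently. Let $Z\supseteq Z'$ be the unions of the supports before and after. Then
\[
h(Z)-h(Z')=h(Z\mid Z')\ge h(Z\mid Z'\cup\Gc)=h(Z\mid\Gc)-h(Z'\mid\Gc)\ge0 .
\]
All $m$ clusters are light with probability at least $(1-\theta')^{m_0}\ge\exp(-m_0\theta'/(1-\theta'))\ge e^{-4/\delta}$. Given this event, they are independent with law $P_\Gamma$, and those replaced by $z^0$ contribute nothing to $h(Z'\mid\Gc)$. Let $B_m$ count the successes in the first $m$ of a sequence of independent trials with success probability $1-\delta$. We obtain
\[
\Psi(P)-\Psi(P')\ge e^{-4/\delta}\sum_{m=1}^{m_0}\frac{g_\Gamma(m)-\E\,g_\Gamma(B_m)}{m}.
\]
For $j\ge1$, the probability that the $j$-th success occurs at trial $m$ is $(j/m)\Prob(B_m=j)$. Hence $\sum_{m\le m_0}\Prob(B_m=j)/m=\Prob(B_{m_0}\ge j)/j$, and the sum above equals
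\[
\sum_{j=1}^{m_0}\frac{g_\Gamma(j)}{j}\,\Prob(B_{m_0}<j)\ \ge\ \frac{g_\Gamma(m_0)}{m_0}\,\E[m_0-B_{m_0}]\ =\ \delta\,g_\Gamma(m_0)\ >\ \delta\gamma .
\]

The process therefore stops after at most $2e^{4/\delta}\rho\ln(e/\theta)/(\delta\gamma)$ steps, and then (a) holds. By~\eqref{eq:cost}, the final decomposition has $\Xi\le c_\delta\theta\rho\ln(e/\theta)/\gamma$. A cluster with support of size less than $D$ has $\KL(z\|\mathbf u)\ge\ln(K/D)$. Markov's inequality gives (b).
\end{IEEEproof}

\subsection{Sharing Information Between Scales}

The last lemma limits what samples of different sizes reveal about independent hidden variables. Telescoping conditional entropies is familiar from the pinning lemmas of~\cite{Montanari,RT}. Here the sample size varies along the telescope.

\begin{lemma}
\label{lem:info}
Let $w=(w_1,\dots,w_n)$ have independent, finitely valued components. Given $w$, let $z_1,z_2,\dots$ be independent with a common law $P_w$, where $P_w\le e^aP$ for a fixed finitely supported law $P$. Then, for all integers $1\le m_1\le\dots\le m_n$,
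\[
\sum_{i=1}^n\frac{I(w_i;z_{\le m_i})}{m_i}\le a .
\]
\end{lemma}
\begin{IEEEproof}
Let $\eta(m,i)=H(z_{\le m}\mid w_{\le i})/m$. Given $w_{\le i}$, the sequence $(z_j)$ is exchangeable, so $\eta(m,i)$ is nonincreasing in $m$. Set $m_0=1$. Since $w_i$ is independent of $w_{\le i-1}$,
\[
\frac{I(w_i;z_{\le m_i})}{m_i}\le\frac{I(w_i;z_{\le m_i}\mid w_{\le i-1})}{m_i}=\eta(m_i,i-1)-\eta(m_i,i)\le\eta(m_{i-1},i-1)-\eta(m_i,i).
\]
The right side sums to $H(z_1)-H(z_1\mid w)=I(z_1;w)\le\E\,\KL(P_w\|P)\le a$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:converse}}

By Theorem~\ref{thm:PIR-LRC} it suffices to treat codes. Suppose the claim fails for some $\epsilon$. Then there is a sequence of parameters and codes with $\nu\to\infty$ and
\begin{equation}
\label{eq:contra}
\frac{\theta\rho}{D\ln\nu}<\kappa(\theta)-\epsilon .
\end{equation}
In particular $\theta\rho\le D\ln\nu$. Pass to a subsequence on which $\theta\to\theta_*$. Since $\kappa(1)=0$, we have $\theta_*<1$. Fix $\delta\in(0,1/2]$ with $\theta_*<(1-\delta)^2$. All limits below are along this sequence, and we discard finitely many terms where necessary. Put
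\[
n=\Bigl\lfloor\frac{\nu}{\ln^4\nu}\Bigr\rfloor,\quad
L=\sum_{i=1}^n\frac1{i+1},\quad
\alpha=\frac{D-n}{(1+\delta)(L+1)},\quad
\gamma=\frac{D}{nL^2},\quad
a=-\ln(1-\theta').
\]
Then $L\sim\ln\nu$. As $\nu\le D$, we also have $\alpha L\sim D/(1+\delta)$. Let $P$ be given by Lemma~\ref{lem:clusters}. As $\nu\le\lambda$, the probability $\epsilon_0$ in part (b) satisfies
\[
\epsilon_0\le c_\delta\,nL^2(\ln\nu)/\lambda\to0 .
\]

\emph{Step 1: The erasure pattern.} Let $t_i=\lceil(1+\delta)\alpha/i\rceil$. Then $\sum_{i\le n}t_i\le(1+\delta)\alpha(L+1)+n=D$. Draw independent clusters $w_1,\dots,w_n\sim P$. For $i=1,\dots,n$ in turn, if the support of $w_i$ has size at least $D$, let $W_i$ consist of its first $t_i$ elements outside $W_1\cup\dots\cup W_{i-1}$. Otherwise let $W_i=\emptyset$. Put $W=\bigcup_iW_i$ and $\Gamma=\Gamma(W)$. Given $w$, draw independent clusters $z_1,z_2,\dots\sim P_\Gamma$.

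\emph{Step 2: The erased clusters keep their rank given the sample.} For $u>0$ define
\[
m_i=\lfloor uL(i+1)/a\rfloor,\qquad
\epsilon_i=\Prob\bigl(h(w_i\mid z_{\le m_i})<\alpha/i\bigr),\qquad
\bar\epsilon=\sum_{i=1}^n\frac{\epsilon_i}{(i+1)L}.
\]
We claim that $\bar\epsilon\to0$ for every fixed $u$. Let $Z$ be the union of the supports of $z_1,\dots,z_{m_n}$. By Lemma~\ref{lem:rank},
\[
\sum_ih(W_i\mid Z)\ge h(W\mid Z\cup\Gc)\ge h(W\mid\Gc)-h(Z\mid\Gc)=|W|-h(Z\mid\Gc).
\]
So the nonnegative numbers $|W_i|-h(W_i\mid Z)$ have sum at most $h(Z\mid\Gc)$. We have $h(W_i\mid Z)\le h(w_i\mid z_{\le m_i})$. Hence the $i$-th number is at least $\delta\alpha/i$ whenever $W_i\ne\emptyset$ and $h(w_i\mid z_{\le m_i})<\alpha/i$. This event has probability at least $\epsilon_i-\epsilon_0$. Taking expectations, and using Lemma~\ref{lem:clusters}(a) and $a\ge\theta$, we get
\[
\delta\alpha L\,(\bar\epsilon-\epsilon_0)\le\gamma(1+\theta m_n)\le\gamma\bigl(1+uL(n+1)\bigr)=O(D/L).
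\]
Since $\alpha L\sim D/(1+\delta)$, the claim follows.

\emph{Step 3: A fresh cluster often keeps its rank too.} Let $x\sim P$ be independent of everything else, and define
\[
p(m,t)=\Prob\bigl(h(x\mid z_{\le m})\ge t\bigr),\qquad
\bar p(u)=\sum_{i=1}^n\frac{p(m_i,\alpha/i)}{(i+1)L}.
\]
The function $p$ is nonincreasing in both arguments. The event $h(w_i\mid z_{\le m_i})\ge\alpha/i$ has probability $1-\epsilon_i$ under the joint law of $(w_i,z_{\le m_i})$. It has probability $p(m_i,\alpha/i)$ under the product of the two marginal laws. By data processing,
\[
\kl\bigl(1-\epsilon_i\,\|\,p(m_i,\alpha/i)\bigr)\le I(w_i;z_{\le m_i}).
\]
For fixed $u$ we eventually have $m_1\ge1$, because $a\le\ln(1/\delta)$. Lemma~\ref{lem:info} applies by~\eqref{eq:density}. Together with the joint convexity of $\kl$, it gives
\[
\kl\bigl(1-\bar\epsilon\,\|\,\bar p(u)\bigr)\le\sum_{i=1}^n\frac{I(w_i;z_{\le m_i})}{(i+1)L}\le\frac ua\sum_{i=1}^n\frac{I(w_i;z_{\le m_i})}{m_i}\le u .
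\]
The left side is at least $(1-\bar\epsilon)\ln(1/\bar p(u))$ minus the binary entropy of $\bar\epsilon$. By Step 2,
\begin{equation}
\label{eq:pbar}
\liminf\bar p(u)\ge e^{-u}\qquad\text{for every }u>0 .
\end{equation}

\emph{Step 4: Adding the scales.} Applied to the complement of a set $\mathcal E$ of clusters, \eqref{eq:density} gives $P_\Gamma(\mathcal E)\ge(P(\mathcal E)-\theta')/(1-\theta')$. We use this conditionally on $(w,z_{\le m})$ and average, to get
\[
\Prob\bigl(h(z_{m+1}\mid z_{\le m})\ge t\bigr)\ge\frac{(p(m,t)-\theta')^+}{1-\theta'} .
\]
The increments $h(z_{m+1}\mid z_{\le m})$, $m\ge0$, have sum at most $h([K])=\rho$. Therefore
\[
(1-\theta')\rho\ \ge\ \int_0^\infty\!\!\int_0^\infty\bigl(p(\lfloor s\rfloor,t)-\theta'\bigr)^+\,ds\,dt
\ =\ \frac{\alpha L}{a}\int_0^\infty\!\!\int_0^\infty\Bigl(p\Bigl(\Bigl\lfloor\frac{u\alpha L}{at}\Bigr\rfloor,t\Bigr)-\theta'\Bigr)^+\frac{dt}{t}\,du .
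\]
On the interval $\alpha/(i+1)\le t\le\alpha/i$, the value of $p$ in the last integral is at least $p(m_i,\alpha/i)$. The integral of $dt/t$ over this interval is at least $1/(i+1)$. Summing over $i\le n$, we find that the inner integral is at least $L(\bar p(u)-\theta')^+$. Moreover $(1-\theta')a\le\theta'=\theta/(1-\delta)$. Hence
\[
\theta\rho\ \ge\ (1-\delta)\,\alpha L^2\int_0^\infty\bigl(\bar p(u)-\theta'\bigr)^+\,du .
\]
Now $\alpha L^2\sim D\ln\nu/(1+\delta)$. Fatou's lemma, \eqref{eq:pbar} and~\eqref{eq:kappa} give
\[
\liminf\frac{\theta\rho}{D\ln\nu}\ \ge\ \frac{1-\delta}{1+\delta}\,\kappa\Bigl(\frac{\theta_*}{1-\delta}\Bigr).
\]
The left side does not depend on $\delta$. Letting $\delta\to0$ contradicts~\eqref{eq:contra}. \hfill$\blacksquare$

\section{Achievability Results for Scalar-Linear Schemes}
\label{sec:achievability}

We construct three families of linear codes. By Section~\ref{sec:equivalence}, each gives a scalar-linear scheme whose download equals its redundancy. To verify cooperative locality, we regard the coordinates in $W$ as erased and repair them in stages. To \emph{read} a set of coordinates is to access its unerased symbols. The sets read must have total size at most $M$.

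When $q\ge K$, we fix distinct $\omega_1,\dots,\omega_K\in\GF{q}$. The \emph{first $s$ power sums} of $c$ on a set $Y$ are $\sum_{i\in Y}\omega_i^lc_i$ for $0\le l<s$, where $0^0=1$. Vandermonde matrices are invertible, so if these sums are known, any $s$ or fewer erasures in $Y$ can be repaired by reading $Y$.

\subsection{Nested Parity Checks}

We nest local codes in the manner of codes with hierarchical locality~\cite{SAK}, doubling the length and the number of checks from each level to the next.

\begin{theorem}
\label{thm:nested}
Let $r=\lfloor M/D\rfloor$. For $q\ge K$ there is a linear $(M,D)$-cooperative LRC in $\GF{q}^K$ with
\[
\rho\le\lceil K/r\rceil\log_2(4D)+2D .
\]
\end{theorem}

Since $K/r\le2KD/M\le4D/\theta$, this is $O((D/\theta)\log(2D))$. We prove a more general statement, which will be needed again.

\begin{lemma}
\label{lem:nested}
Let $q\ge K$, let $t\in[D]$, and partition $[K]$ into $F$ cells. There is a system of at most $tF\log_2(4D/t)+2D$ parity checks with the following properties, for every pattern of at most $D$ erasures.
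\begin{enumerate}
\item[(a)] All cells with at least $t$ erasures can be repaired by reading at most $D/t$ cells in total.
\item[(b)] Any cell with fewer than $t$ erasures can be repaired by reading that cell.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $J=\lfloor\log_2(D/t)\rfloor$. The blocks of level $0$ are the cells. For $1\le j\le J$, form the blocks of level $j$ by merging those of level $j-1$ in pairs, with at most one left single. On each block of level $j$, require the first $2^{j+1}t$ power sums to vanish. This gives (b). For $j\ge1$, the first $2^jt$ of these checks follow from the level below. The number of checks needed is thus at most
\[
2tF+\sum_{j=1}^J2^jt\lceil F/2^j\rceil\le tF(J+2)+2D .
\]

Call a block of level $j$ loaded if it has at least $2^jt$ erasures. Consider the loaded blocks that have no loaded ancestor. They are disjoint and cover every cell with at least $t$ erasures. One of level $j$ consists of at most $2^j$ cells, so together they consist of at most $D/t$ cells. It also has fewer than $2^{j+1}t$ erasures, because either its parent is not loaded or $j=J$. Hence each can be repaired by reading it, which proves (a).
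\end{IEEEproof}

{\it Proof of Theorem~\ref{thm:nested}:} Apply Lemma~\ref{lem:nested} with $t=1$ and $\lceil K/r\rceil$ cells of size at most $r$. All erasures are repaired by reading at most $Dr\le M$ coordinates. \hfill$\blacksquare$

\begin{example}
\label{ex:LG}
Let $K=16$, $M=6$ and $D=2$. Split the coordinates into two halves, and each half into two groups of four. Impose $\sum c_i=0$ on each group and $\sum\omega_ic_i=0$ on each half. Two erasures in different groups are repaired from three symbols each. Two erasures in the same group are repaired from the six other symbols of their half. This gives a scalar-linear scheme with download $6$, while the minimum stated in~\cite[Theorem 1]{LG18} equals $7$ at these parameters.
\end{example}

\subsection{Sparse Parity Checks}

Rawat \etal~\cite{RMV} obtain cooperative locality from sparse graphs. The following estimate is a standard calculation for random low-density parity check codes~\cite{Gallager}. We include it because we need its dependence on all three parameters.

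\begin{theorem}
\label{thm:sparse}
For every $q$ there is a linear $(M,D)$-cooperative LRC in $\GF{q}^K$ with $\rho\le32(\lambda+3)D/\theta$.
\end{theorem}
\begin{IEEEproof}
Let $B=\lceil4eD/\theta\rceil\le12D/\theta$ and $d=2\lceil\lambda\rceil+4$. Choose $d$ independent uniform functions from $[K]$ to $[B]$. A function isolates an element of a set $E$ if no other element of $E$ has the same image. Let $|E|=j\in[D]$. If a function isolates no element of $E$, at least $j/2$ elements repeat the image of an earlier one. This has probability at most $2^j(j/B)^{j/2}\le(j\theta/(eD))^{j/2}$. Since $(\theta/e)^\lambda=D/K$, the expected number of sets $E$ on which all $d$ functions fail is at most
\[
\sum_{j=1}^D\Bigl[\frac{eK}{j}\Bigl(\frac{j\theta}{eD}\Bigr)^{d/2}\Bigr]^j\le\sum_{j\ge1}\Bigl[\frac{eK}{D}\Bigl(\frac\theta e\Bigr)^{\lambda+2}\Bigr]^j\le\sum_{j\ge1}e^{-j}<1 .
\]
Fix functions for which there is no such set. Cut each fiber of each function into as few pieces of size at most $r=\lfloor M/D\rfloor$ as possible, and require every piece to sum to zero. This takes at most $d(B+K/r)\le16dD/\theta$ checks. As long as erasures remain, some piece contains exactly one of them. So all are repaired by reading at most $D$ pieces.
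\end{IEEEproof}

\subsection{Superposed Parity Checks}

For constant $\theta$ and large $D$, Theorem~\ref{thm:sparse} gives redundancy $O(D\lambda)$, while the converse is of order $D\log\lambda$. We now show that the converse is nearly tight.

\begin{theorem}
\label{thm:cached}
Fix $\theta_0>0$. If $\theta\ge\theta_0$, $\lambda\ge3$ and $q\ge K$, there is a linear $(M,D)$-cooperative LRC in $\GF{q}^K$ with
\[
\rho=O(D\ln\lambda\,\ln\ln\lambda),
\]
where the implied constant depends only on $\theta_0$.
\end{theorem}

We prepare many systems of checks, one of which will suit any given erasure pattern. We add them together in such a way that any one system can be separated from the rest by reading a small part of the codeword. This is the delivery principle of coded caching~\cite{MN}, which was connected to Ruzsa--Szemer\'edi graphs in~\cite{STD}. The pattern of sums in~\eqref{eq:superpose} is a version, on a discrete torus, of the graphs of Fischer \etal~\cite{FLNRRS}.

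\begin{IEEEproof}
Constants may depend on $\theta_0$. Let $\Lambda=\lceil\ln(K/D)\rceil=\Theta(\lambda)$. By Theorem~\ref{thm:sparse} we may assume that $\Lambda$ exceeds any given constant. Put
\[
b=\lceil48/\theta_0\rceil,\quad d=\Lambda^4,\quad k=\lceil4b^2\ln d\rceil,\quad F=(bk)^k,\quad s=\lceil\log_2\Lambda\rceil .
\]
Then $F\ge\Lambda$ and $\ln F=O(\ln\Lambda\ln\ln\Lambda)$. Since $M\ge\theta_0K/2$, we have $K/b\le M/24$. If $D\le F$, Theorem~\ref{thm:nested} suffices, so assume $D>F$.

Partition $[K]$ into $F$ cells indexed by $G=\mathbb Z_{bk}^k$, each of size at most $n=\lceil K/F\rceil\le2K/F$. Pad the content of cell $\tau$ with known zeros to a vector $c_\tau\in\GF{q}^n$. Let $t=\lceil bD/F\rceil$. Then $bD\le tF\le2bD$ and $t\le\min\{D,n\}$.

\emph{Hash functions.} Choose independent uniform functions $\phi_1,\dots,\phi_d:[n]\to[2t]$. For $E\subseteq[n]$, let $N_a(E)$ count the elements of $E$ that share their image under $\phi_a$ with at least $s$ other elements of $E$. If $|E|=t$, then $\E N_a(E)\le t\binom ts(2t)^{-s}\le t/\Lambda$. The sum $\sum_aN_a(E)$ depends on $dt$ independent values, and changing one changes it by at most $s+1$. By~\eqref{eq:mcd}, the sum exceeds $2dt/\Lambda$ with probability at most $\exp(-2t\Lambda^2/(s+1)^2)$. There are at most $(en/t)^t\le e^{(\Lambda+1)t}$ sets of size $t$, and $N_a$ is monotone in $E$. For large $\Lambda$ we can therefore fix the functions so that
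\begin{equation}
\label{eq:hash}
\frac1d\sum_{a=1}^dN_a(E)\le\frac{2t}{\Lambda}\qquad\text{whenever }|E|\le t .
\end{equation}
Cut the fibers of $\phi_a$ into at most $B=2t+\lceil n/r\rceil$ pieces of size at most $r=\lfloor M/(4D)\rfloor\ge1$. Note that $FB=O(D)$. Let $\sigma_a:\GF{q}^n\to\GF{q}^{sB}$ be the linear map that lists the first $s$ power sums on each of these pieces, padded with zeros.

\emph{Directions.} By~\eqref{eq:mcd}, two independent uniform vectors in $\{\pm1\}^k$ have inner product of absolute value above $k/b$ with probability at most $2e^{-k/(2b^2)}\le2/d^2$. So there are $u_1,\dots,u_d\in\{\pm1\}^k$ with $|\langle u_a,u_{a'}\rangle|\le k/b$ for all $a\ne a'$. For $y\in G$, the product $\langle y,u_a\rangle$ and the intervals below are taken modulo $bk$.

\emph{Parity checks.} The code is defined by three families of checks.
\begin{enumerate}
\item The checks of Lemma~\ref{lem:nested} for these cells and this $t$. They number $O(D\ln F)$.
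\item For each $y\in G$ and $0\le j<b$, the vector equation
\begin{equation}
\label{eq:superpose}
\sum_{a:\ \langle y,u_a\rangle\in[0,k)}\sigma_a(c_{y+ju_a})=0 .
\end{equation}
These amount to $FbsB=O(D\ln\Lambda)$ checks.
\item The checks of an $(M',D')$-cooperative LRC from Theorem~\ref{thm:sparse}, where $M'=\lfloor M/4\rfloor$ and $D'=\lfloor2tF/\Lambda\rfloor$. Here $D/\Lambda\le D'\le4bD/\Lambda\le M'$, so $\ln(K/D')=O(\Lambda)$. As $M'=\Omega(K)$, these checks number $O(\Lambda D')=O(D)$.
\end{enumerate}
The total is $O(D\ln\Lambda\ln\ln\Lambda)$, as claimed.

\emph{Repair.} First apply Lemma~\ref{lem:nested}(a), reading at most $nD/t\le2K/b\le M/4$ coordinates. The set $E_\tau$ of erasures left in cell $\tau$ now has size less than $t$. By~\eqref{eq:hash}, some index $a$ has $\sum_\tau N_a(E_\tau)\le D'$. Fix such an $a$.

Second, let $G_a=\{\tau\in G:\langle\tau,u_a\rangle\in[-k,2k)\}$. The map $\tau\mapsto\langle\tau,u_a\rangle$ is a homomorphism onto $\mathbb Z_{bk}$, so $|G_a|=3F/b$. Read the cells in $G_a$ and repair them by Lemma~\ref{lem:nested}(b). This takes at most $6K/b\le M/4$ coordinates.

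We can now compute $\sigma_a(c_\tau)$ for every $\tau\in G$. Choose $0\le j<b$ with $\langle\tau,u_a\rangle\in[jk,(j+1)k)$, and put $y=\tau-ju_a$. Then $\langle y,u_a\rangle\in[0,k)$, so $\sigma_a(c_\tau)$ is a term of equation~\eqref{eq:superpose} for $(y,j)$. Every other term involves a cell $y+ju_{a'}$ with $a'\ne a$. That cell lies in $G_a$, because $|j\langle u_{a'},u_a\rangle|<k$. Hence all other terms are known.

Third, use $\sigma_a(c_\tau)$ to repair, in every cell, each piece of $\phi_a$ that has between $1$ and $s$ erasures. This reads at most $Dr\le M/4$ coordinates. Each erasure still left is counted by some $N_a(E_\tau)$, so at most $D'$ remain. The third family of checks determines them from at most $M/4$ other symbols, each unerased or already repaired. Altogether at most $M$ coordinates have been read.
\end{IEEEproof}

\subsection{Consequences for the Capacity}

We combine the bounds through Corollary~\ref{cor:capacity}. Each statement concerns a sequence of parameters with $D\le M\le K-D$. Each is equally a statement about the least redundancy $\rho^*=D/C_W$ of a cooperative LRC.

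\begin{corollary}
\label{cor:when}
Let $\theta$ be bounded away from $1$. Then $C_W=\Theta(\theta)$ if and only if $\nu$ is bounded.
\end{corollary}
\begin{IEEEproof}
Proposition~\ref{prop:RMV} gives $\theta/C_W\ge1$. Theorems~\ref{thm:nested} and~\ref{thm:sparse} give $\theta/C_W=O(\min\{\ln(2D),1+\lambda\})$, which is bounded if $\nu$ is. If $\nu$ is unbounded, so is $\theta/C_W$ by Theorem~\ref{thm:converse}, since $\kappa(\theta)$ is bounded away from $0$.
\end{IEEEproof}

\begin{corollary}
\label{cor:linear}
Let $\theta$ be bounded away from $0$ and $1$, so that $\nu=\Theta(\min\{D,\ln(K/D)\})$, and let $\nu\to\infty$. Then
\[
\Omega\Bigl(\frac1{\ln\nu\,\ln\ln\nu}\Bigr)\le C_W\le O\Bigl(\frac1{\ln\nu}\Bigr).
\]
If in addition $D\le(\ln K)^{O(1)}$, then $C_W=\Theta(1/\ln D)$.
\end{corollary}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:converse}. For the lower bound, use Theorem~\ref{thm:nested} if $\nu=D$ and Theorem~\ref{thm:cached} if $\nu=\lambda$. If $D\le(\ln K)^{O(1)}$, then $\ln\nu=\Theta(\ln D)$, so Theorem~\ref{thm:nested} matches the upper bound.
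\end{IEEEproof}

\begin{corollary}
\label{cor:constant}
If $\theta\to0$ and $\nu=D\to\infty$, then
\[
(1-o(1))\,\frac{\theta}{\log_2D}\le C_W\le(1+o(1))\,\frac{\theta}{\ln D}.
\]
\end{corollary}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:converse}, as $\kappa(\theta)\to1$. Next, $(M+D)/D=\theta(e/\theta)^\lambda\ge e^\lambda\to\infty$. Hence $\lceil K/r\rceil\sim D/\theta$ in Theorem~\ref{thm:nested}, which gives the lower bound.
\end{IEEEproof}

\begin{remark}
The lower bounds on $C_W$ come from scalar-linear schemes, and the upper bounds hold for all schemes. In the setting of Corollary~\ref{cor:constant}, vector-linear and non-linear schemes can therefore improve the rate by at most a factor $1/\ln2+o(1)$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The capacity of single-server multi-message PIR-SI is determined by the least redundancy of a cooperative LRC, with no linearity assumption on either side. For $\theta$ bounded away from $1$, the bound $\theta$ of~\cite{KHSK} exceeds the capacity by a factor $\Omega(\log\nu)$ as $\nu\to\infty$. When $\theta$ is also bounded away from $0$, this factor is nearly exact.

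Three gaps remain. We have not determined the leading constant in Corollary~\ref{cor:constant}. We have not removed the factor $\ln\ln\nu$ in Corollary~\ref{cor:linear}, which enters only through the number of cells in Theorem~\ref{thm:cached}. Finally, when $\theta\to0$ and $\lambda=D^{o(1)}$ tends to infinity, we only place $\theta/C_W$ between the orders $\ln\lambda$ and $\min\{\lambda,\ln D\}$.

\end{document}
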